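\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cN}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ri}{{\rm i}}

\title{On Sharp Convergence Rates of Fully Trained Sine Networks for Power-law Targets and the Need for Multiple Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how fast a two-layer sine network learns when its frequencies are trained, and when a multi-scale network (MscaleDNN) does better. The target on $\R^d$ has a smooth, nowhere vanishing Fourier transform that behaves like $|\xi|^{-p}$. Training is by noiseless gradient flow in the mean-field scaling, on a square loss weighted by a sufficiently wide, polynomially decaying window. The frequency diffusion model of the kernel regime allows only logarithmic decay of the loss. We prove that a single-scale network with normal initialization converges at a power rate up to time $T$, with high probability, once its width exceeds a window-dependent multiple of $T^2$. For $d/2<p\le d-1$ the loss is $t^{-(2p-d)/d}$, up to an arbitrarily small error in the exponent, and no choice of scales improves this exponent at equal output normalization. For $d-1<p<d+1$, a dyadic MscaleDNN with a frozen hidden layer is faster by a power of $t$. In one dimension, for even targets with $1/2<p<2$, biases fixed at $\pi/2$, and a window and width polynomial in $T$, the single-scale loss has exact order $t^{-(2p-1)/(p+1)}$. The proofs work at finite width and combine Liouville's formula with a dilation identity.
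\end{abstract}

\section{Introduction}

Neural networks are now widely used to approximate functions and solutions of partial differential equations \cite{EYu,Raissi}. A persistent difficulty in these applications is the spectral bias, or frequency principle \cite{Rahaman,Xu}: gradient descent fits high frequencies much more slowly than low ones. The multi-scale deep neural network (MscaleDNN) \cite{CaiXu,LiuCaiXu} counters this by giving rescaled copies of the input to parallel subnetworks. Fourier feature networks \cite{Tancik} rest on a similar idea.

The existing explanations of these methods rely mainly on the neural tangent kernel \cite{Jacot,Basri,Tancik}. Wang, Yuan, Liu, Zhang and Cai \cite{WYLZC} showed that the error of a two-layer sine MscaleDNN is modeled by a diffusion equation in the frequency variable, whose coefficients widen as scales are added. A related equation is derived in \cite{Molina}. In these models the frequencies of the neurons stay at their initial values. This leaves a basic question open. If the frequencies are free to move, can training produce the missing scales by itself, and what is then gained by supplying them in advance?

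Answering it requires convergence rates outside the kernel regime. Mean-field theory \cite{MMN,ChizatBach} describes this regime at infinite width, but its general convergence results for noiseless training give no rate. Chizat, Colombo, Colombo and Fern\'andez-Real \cite{CCCF} obtained polynomial rates for infinitely wide ReLU networks started near the target. The standard passage to finite width loses a factor exponential in time, which Glasgow and Bruna \cite{GB} avoid by assuming that the infinite-width loss decays fast. Lower bounds on the training time are given in \cite{WE,ZZZZ}, and improved exponents from feature learning are computed for a solvable model in \cite{BAP}. None of these works gives matching upper and lower rates for a nonlinear network of polynomial width started at random.

We obtain such rates for targets whose spectrum is smooth, has no zeros and decays like $|\xi|^{-p}$. Throughout, the dynamics is gradient flow on a population loss with a wide polynomial window. There are three main results.
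\begin{itemize}
\item[i)] For every $p>d/2$, a fully trained single-scale sine network of width $O(T^2)$ converges at a power rate up to time $T$ (Theorem \ref{thm:main}). The diffusion model gives at best a logarithmic rate.
\item[ii)] The usefulness of scales changes at $p=d-1$. For $p\le d-1$, the single-scale network has exponent $(2p-d)/d$, up to an arbitrarily small error, and no normalized MscaleDNN has a better one. For $d-1<p<d+1$, a dyadic MscaleDNN with a frozen hidden layer has a strictly better exponent (Section \ref{sec:scales}).
\item[iii)] For $d=1$, $1/2<p<2$, even targets and fixed biases, the single-scale exponent is exactly $(2p-1)/(p+1)$. Here the window must also grow polynomially with $T$ (Theorem \ref{thm:1d}).
\end{itemize}

Several classical ideas are used. Our volume estimate is a finite-particle form of the entropy estimate for particle approximations of the porous medium equation \cite{LMG}; see \cite{JMM} for that equation in neural network training and \cite{JW} for entropy methods on the joint law of the particles. The dilation identity is of Pohozaev type \cite{Poh}. The lower bounds follow the norm-growth argument of \cite{WE} and the method of Kohn and Otto \cite{KO}. The one-dimensional proof estimates the cost of a transition layer, in the spirit of \cite{MM}.

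Section 2 recalls the MscaleDNN and its diffusion model and fixes the setting. Section 3 proves the power rate. Section 4 contains the lower bounds, the comparison with multi-scale networks and the one-dimensional result. Section 5 concludes and lists what remains open.

\section{A review of the MscaleDNN and its error diffusion model}

A two-layer sine MscaleDNN with $n$ neurons is
\begin{equation}\label{net}
\cN(x,\theta)=\frac1n\sum_{k=1}^n c_ka_k\sin(\alpha_kw_k\cdot x+b_k),\qquad \frac1n\sum_{k=1}^nc_k^2\le1,
\end{equation}
where $x\in\R^d$ and $\theta=(a_k,w_k,b_k)_{k\le n}$. The scales $\alpha_k$ and the output factors $c_k$ are fixed. The bound on the $c_k$ sets the unit of time, since enlarging all of them would speed up any gradient flow. The \emph{single-scale network} is the case $\alpha_k=c_k=1$. The network in \cite{WYLZC} has $c_k$ proportional to $\alpha_k^d$, no trainable $a_k$, and the prefactor $n^{-1/2}$. The prefactor $1/n$ used here lets the frequencies move.

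For a real target $f$, put $\eta=\cN-f$ and
\begin{equation}\label{loss}
L(\theta)=\tfrac12\|\eta\|^2,\qquad (g,h)=\int_{\R^d}\frac{gh}{P^2}\,dx,\qquad P(x)=\Big(1+\frac{|x|^2}{\ell^2}\Big)^{d+1},
\end{equation}
where $\|g\|^2=(g,g)$ and $\ell\ge1$. The window $P^{-2}$ is a multiple of a Student density and plays the role of a domain of size $\ell$. The unweighted $L^2$ norm is written $\|\cdot\|_2$. Training is the gradient flow
\begin{equation}\label{flow}
\dot\theta=-n\nabla L(\theta).
\end{equation}
Write $|v|_n^2=|v|^2/n$, and define the dissipation and the path length by
\[
\Gamma=|n\nabla L|_n^2=-\dot L,\qquad S(t)=\int_0^t\sqrt\Gamma\,d\tau .
\]
For every direction $v$ in parameter space,
\begin{equation}\label{basic}
|\partial_vL|\le\sqrt\Gamma\,|v|_n,\qquad |\theta(t)-\theta(0)|_n\le S(t)\le\sqrt{tL(0)}.
\end{equation}
The loss is $C^2$. By \eqref{basic}, the flow exists for all $t\ge0$.

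We use $\hat g(\xi)=(2\pi)^{-d}\int g(x)e^{-\ri\xi\cdot x}dx$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. In the whole paper, $\hat f$ is smooth and, for some $p>d/2$ and all multi-indices $\nu$,
\begin{equation}\label{target}
|\hat f(\xi)|\ge c\langle\xi\rangle^{-p},\qquad |\partial^\nu\hat f(\xi)|\le C_\nu\langle\xi\rangle^{-p-|\nu|},\qquad \lim_{|\xi|\to\infty}\frac{\xi\cdot\nabla\hat f}{\hat f}=-p .
\end{equation}
Such an $f$ decays rapidly and has a point singularity at the origin. Examples are the Mat\'ern functions, $\hat f=\langle\xi\rangle^{-p}$, and the jump $e^{-x}1_{x>0}$ with $d=p=1$. The screened Coulomb potential $e^{-|x|}/|x|$ has $d=3$ and $p=2$. Constants $c,C$ may depend on $f$, $d$ and the small parameters named in a statement, but never on $n$, $\ell$, $T$ or the scales.

In the model of \cite{WYLZC}, the real and imaginary parts of $\hat\eta$ solve equations of the form
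\begin{equation}\label{diffusion}
\partial_t\hat\eta=\nabla_\xi\cdot(A\nabla_\xi\hat\eta)-B\hat\eta ,
\end{equation}
where $A$ and $B$ are positive sums of Gaussians, one for each scale. Fix finitely many scales and let $\hat\eta(0)=-\hat f$. Let $\zeta\ge0$ be a nonzero, even, smooth function supported in $1\le|\xi|\le2$. By the energy identity and the Cauchy--Schwarz inequality, the pairing of $\hat\eta$ with $\zeta(\xi/K)\hat f$ changes by at most $\sqrt t$ times a Gaussian in $K$. Taking $K$ to be a large multiple of $\sqrt{\log t}$ shows that the squared error is at least of order $(\log t)^{-(2p-d)/2}$. When the frequencies are trained, $A$ and $B$ move with them, and this bound no longer applies.

\section{Error decay of a fully trained two-layer sine network}

\begin{theorem}\label{thm:main}
Assume \eqref{target}, and put
\[
\gamma=\max\{1,|d-p|\},\qquad \beta=\frac{2p-d}{2p-d+2\gamma}.
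\]
For every $\eps>0$ there are $\ell_0$ and $C$ with the following property. Let $\ell\ge\ell_0$, $T\ge1$ and $n\ge\ell^{(d+2)^2}T^2$. Train all parameters of the single-scale network by \eqref{flow}, starting from independent standard normal values. Then, with probability at least $1-C\ell^d/n$,
\[
L(t)\le C(1+t)^{-\beta+\eps},\qquad 0\le t\le T .
\]
\end{theorem}

For $p\le d-1$ we have $\beta=(2p-d)/d$. The window does not depend on $T$, so the theorem concerns one fixed regression problem at arbitrarily large times.

The proof has two parts. Liouville's formula shows that the error is, on average in time, smooth as a function of frequency. A dilation identity then shows that a network with such an error cannot be nearly stationary.

\subsection{A volume estimate for the gradient flow}

The sine activation gives $\Delta_\theta\cN=-(1+|x|^2)\cN$. Therefore
\begin{equation}\label{lap}
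\Delta_\theta L=\sum_i\|\partial_{\theta_i}\cN\|^2-Y,\qquad Y:=\big(\eta,(1+|x|^2)\cN\big).
\end{equation}
Direct differentiation and completion of the square give
\begin{equation}\label{trace}
\sum_i\|\partial_{\theta_i}\cN\|^2\le\frac{C\ell^{d+2}}{n}\big(1+|\theta|_n^2\big),\qquad Y\ge-\tfrac14\|\langle x\rangle f\|_2^2 .
\end{equation}

\begin{lemma}\label{lem:volume}
There are $\delta,C,\ell_0>0$ such that, for $\ell$, $T$, $n$ and the initialization of Theorem \ref{thm:main}, the following hold with probability at least $1-C\ell^d/n$:
\begin{itemize}
\item[(i)] $|\theta(0)|_n+L(0)\le C$;
\item[(ii)] $\int_0^tY\,d\tau\le C\log(2+t)$ for $0\le t\le T$;
\item[(iii)] $\|\eta\|^2\le\|f\|_2^2-\delta^2$ for $t\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
The $a_k$ are centered and independent, so $\mathbb E\|\cN(\cdot,\theta(0))\|^2\le C\ell^d/n$. The Markov and Chebyshev inequalities give (i).

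The map $\theta(0)\mapsto\theta(t)$ is injective and $C^1$. By Liouville's formula, its Jacobian $J_t$ satisfies
\begin{equation}\label{liouville}
\frac1n\log J_t=-\int_0^t\Delta_\theta L\,d\tau .
\end{equation}
Let $g_t$ be the centered Gaussian density on $\R^{(d+2)n}$ with covariance $(1+t)I$. A change of variables gives
\[
\mathbb E\,\frac{g_t(\theta(t))J_t}{g_0(\theta(0))}\le\int g_t=1 .
\]
Outside an event of probability $(T+1)e^{-n}\le C/n$, this ratio is therefore at most $e^n$ at all integer times $1\le t\le T+1$. At these times, (i) and \eqref{basic} give $|\theta(t)|_n^2\le C(1+t)$, and hence
\[
\frac1n\log J_t\le1+\frac{d+2}2\log(1+t)+\frac{|\theta(t)|_n^2}{2(1+t)}\le C\log(2+t).
\]
By \eqref{trace}, the sum in \eqref{lap} has time integral at most $C\ell^{d+2}T^2/n\le C$. This proves (ii) at integer times. The lower bound on $Y$ in \eqref{trace} extends it to all times. Part (iii) is proved in Appendix A.
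\end{proof}

\subsection{A dilation inequality}

Let $r$ be the Fourier transform of $\eta/P$, and put $X=\|\,|x|\eta\|$. Then
\[
\|\eta\|^2=(2\pi)^d\|r\|_2^2,\qquad X^2=(2\pi)^d\|\nabla r\|_2^2 .
\]
Let $\varphi$ be smooth and bounded with all its derivatives, and let $\varphi(D)$ be the corresponding Fourier multiplier, $D=-\ri\nabla$. Since $P$ is a polynomial, Leibniz's formula
\[
\varphi(D)(Ph)=\sum_\nu\frac1{\nu!}(D^\nu P)\,(\partial^\nu\varphi)(D)h
\]
is a finite sum. As $|D^\nu P|\le C\ell^{-|\nu|}P$, we obtain
\begin{equation}\label{comm}
\big\|P^{-1}\varphi(D)g-\varphi(D)(g/P)\big\|_2\le C\ell^{-1}\|\varphi\|_{C^{2d+2}}\|g\| .
\end{equation}
In particular, $\varphi(D)$ is bounded for the norm $\|\cdot\|$, uniformly in $\ell$.

Call $\varphi$ \emph{Hermitian} if $\varphi(-\xi)=\overline{\varphi(\xi)}$. Given a Hermitian $\varphi$ and a real odd vector field $\psi$, let $v$ be the direction with components
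\[
\delta a_k=a_k\operatorname{Re}\varphi(w_k),\qquad \delta w_k=\psi(w_k),\qquad \delta b_k=\operatorname{Im}\varphi(w_k).
\]
Differentiating each neuron shows that, at any width,
\begin{equation}\label{tangent}
\partial_v\cN=\varphi(D)\cN+\ri x\cdot\psi(D)\cN .
\end{equation}
The operator on the right sends $f$ to the function with Fourier transform $\varphi\hat f-\nabla\cdot(\psi\hat f)$. We choose it to annihilate $f$ and to act as a dilation at high frequency.

\begin{lemma}\label{lem:field}
For every $\eps>0$ there is a real, odd, smooth, compactly supported field $\psi_0$ such that, with $\psi=\xi+\psi_0$, the function $\phi=\nabla\cdot(\psi\hat f)/\hat f$ satisfies $|\operatorname{Re}\phi|\le|d-p|+\eps$.
\end{lemma}

\begin{proof}
We have $\operatorname{Re}\phi=\nabla\cdot(\psi|\hat f|)/|\hat f|$. The function $m=\nabla\cdot(\xi|\hat f|)/|\hat f|$ tends to $d-p$ at infinity. Let $0\le\chi\le1$ be an even, smooth, compactly supported function equal to $1$ on a large ball, and put
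\[
\bar m=\int\chi m|\hat f|\Big/\int\chi|\hat f| .
\]
If $p\le d$, then $\int|\hat f|=\infty$, so $\bar m\to d-p$ as the ball grows. If $p>d$, then $\bar m\to0$ by the divergence theorem. Hence $|(1-\chi)m+\chi\bar m|\le|d-p|+\eps$ for a large enough ball.

The function $\chi(\bar m-m)|\hat f|$ is even, smooth and compactly supported, and has integral zero. It is thus the divergence of a smooth compactly supported field, which we may replace by its odd part. Define $\psi_0|\hat f|$ to be this field. Then $\operatorname{Re}\phi=(1-\chi)m+\chi\bar m$.
\end{proof}

Fix $0<\eps<p-d/2$, and let $v$ be the direction given by $\phi$ and $\psi$. By \eqref{target}, $\phi$ is Hermitian and bounded with all its derivatives, and $\phi_0=\phi-(d-p)$ tends to zero at infinity. Moreover $|v|_n\le(\gamma+\eps)(|\theta|_n+C_1)$ for some $C_1=C_1(\eps)\ge1$. Put
\[
G=\sqrt\Gamma\,\big(|\theta|_n+C_1\big).
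\]
Since the operator in \eqref{tangent} annihilates $f$,
\[
\partial_vL=(\eta,\phi(D)\eta)+(\eta,x\cdot\nabla\eta)+(\eta,\ri x\cdot\psi_0(D)\eta).
\]
Both $h=\eta/P$ and $x\cdot\nabla h$ belong to $L^2$. The generator $x\cdot\nabla+d/2$ of the unitary dilations is skew-adjoint, so
\[
(\eta,x\cdot\nabla\eta)=-\frac d2\|\eta\|^2+\int h^2\,\frac{x\cdot\nabla P}{P}\,dx\le-\frac d2\|\eta\|^2+\frac{CX^2}{\ell^2}.
\]
With \eqref{basic}, this gives
\begin{equation}\label{virial}
\Big(p-\frac d2\Big)\|\eta\|^2\le(\gamma+\eps)G+\frac{CX^2}{\ell^2}+\|\eta\|\,\|\phi_0(D)\eta\|+X\|\psi_0(D)\eta\| .
\end{equation}
Taking $\psi=0$ in \eqref{tangent} gives, for every Hermitian $\varphi$,
\begin{equation}\label{test}
|(\eta,\varphi(D)\cN)|\le\|\varphi\|_\infty G .
\end{equation}

As a first use of \eqref{test}, let $\varphi=1-\Delta\hat f/\hat f$, so that $(1+|x|^2)f=\varphi(D)f$. Then
\[
X^2+\|\eta\|^2=Y-(\eta,\varphi(D)\cN)+(\eta,\varphi(D)\eta),
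\]
and hence, with $C_2$ independent of $\eps$,
\begin{equation}\label{XY}
X^2\le Y+C_2(G+L).
\end{equation}

The last two terms of \eqref{virial} measure the error at low frequencies. The next result removes them. It uses that $\hat f$ has no zeros.

\begin{proposition}\label{prop:static}
Given $\eps$ as above and $\delta>0$, there are $\ell_0,c_*>0$ with the following property. If $\ell\ge\ell_0$, every single-scale network, of any width, with $\|\eta\|^2\le\|f\|_2^2-\delta^2$ and $G\le c_*$ satisfies
\begin{equation}\label{static}
(2p-d-2\eps)L\le(\gamma+\eps)G+\eps X^2 .
\end{equation}
\end{proposition}

\begin{proof}
Otherwise there is a sequence of networks that satisfy the bound on $\|\eta\|$ and violate \eqref{static}, with $\ell_j\to\infty$ and $G_j\to0$. Put $\lambda_j=\|\eta_j\|$. The violation implies
\[
\lambda_j>0,\qquad X_j\le C\lambda_j,\qquad G_j\le C\lambda_j^2 .
\]
So $u_j=r_j/\lambda_j$ is bounded in $H^1(\R^d)$. Along a subsequence, $\lambda_j\to\lambda<\|f\|_2$, and $u_j\to u$ weakly in $H^1$ and strongly in $L^2_{\rm loc}$.

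Apply \eqref{test} to a compactly supported Hermitian $\varphi$ and divide by $\lambda_j$. The right side tends to zero, because $G_j/\lambda_j\le C\sqrt{G_j}$. On the left we use \eqref{comm} and the convergence $f/P_j\to f$ in $L^2$. The limit is
\[
\int\varphi\,\bar u\,(\hat f+\lambda u)\,d\xi=0 .
\]
Hermitian test functions span all test functions over $\mathbb C$, so $\bar u(\hat f+\lambda u)=0$ almost everywhere.

If $\lambda=0$, this gives $u=0$. If $\lambda>0$, then $-\lambda u/\hat f$ lies in $H^1_{\rm loc}(\R^d)$ and takes only the values $0$ and $1$, so it is constant. The value $1$ would give $\|f\|_2^2=(2\pi)^d\lambda^2\|u\|_2^2\le\lambda^2$, which is false. Thus $u=0$ in both cases.

Since $\phi_0$ and $\psi_0$ vanish at infinity, $\phi_0u_j$ and $\psi_0u_j$ tend to zero in $L^2$. By \eqref{comm}, the last three terms of \eqref{virial} are then $o(\lambda_j^2)$. So \eqref{static} holds for large $j$, a contradiction.
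\end{proof}

\subsection{The decay rate}

The following form of Hardy's inequality turns these estimates into a rate.

\begin{lemma}\label{lem:hardy}
Let $\kappa>0$. Suppose that $L(0)\le C_0$ and
\[
\int_0^tL\,d\tau\le\frac{S(t)^2}{4\kappa}+C_0\log(2+t),\qquad0\le t\le T .
\]
Then $L(t)\le C(\kappa,C_0)(1+t)^{-\kappa/(1+\kappa)}$ on $[0,T]$.
\end{lemma}

\begin{proof}
Put $\sigma=\kappa/(1+\kappa)$ and
\[
Q=\int_0^t(1+\tau)^\sigma\dot S^2\,d\tau,\qquad W=\int_0^t(1+\tau)^{\sigma-1}S\dot S\,d\tau .
\]
Integration by parts gives $W\ge\frac{1-\sigma}2\int_0^t(1+\tau)^{\sigma-2}S^2d\tau$. The Cauchy--Schwarz inequality then gives $W\le2Q/(1-\sigma)$, that is, $W/(2\kappa)\le Q/\sigma$.

Let $Z(t)=\int_0^tL\,d\tau-S(t)^2/(4\kappa)$. Since $\dot S^2=-\dot L$,
\[
\int_0^t(1+\tau)^{\sigma-1}\dot Z\,d\tau=\frac{(1+t)^\sigma L(t)-L(0)+Q}{\sigma}-\frac W{2\kappa}\ge\frac{(1+t)^\sigma L(t)-L(0)}\sigma .
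\]
The left side equals $(1+t)^{\sigma-1}Z(t)+(1-\sigma)\int_0^t(1+\tau)^{\sigma-2}Z\,d\tau$. This is bounded above, because $Z\le C_0\log(2+t)$ and $\sigma<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We work on the event of Lemma \ref{lem:volume}, with $\eps$ small. Suppose that, for some constants $M$ and $t_1$,
\begin{equation}\label{generic}
(2p-d-2\eps)L\le MG+\eps X^2\qquad\text{for }t_1\le t\le T .
\end{equation}
By \eqref{basic},
\[
\int_0^tG\,d\tau\le\tfrac12(S+C)^2\le\tfrac{1+\eps}2S^2+C .
\]
Insert \eqref{XY} in \eqref{generic} and integrate, using Lemma \ref{lem:volume}(ii) and $Y\ge-C$. We obtain the hypothesis of Lemma \ref{lem:hardy} with
\[
\kappa=\frac{2p-d-(2+C_2)\eps}{2(1+\eps)(M+C_2\eps)} .
\]

We use this twice. First, \eqref{generic} holds with $t_1=1$ and $M=\gamma+\eps+p\|f\|_2^2/c_*$. Indeed, it follows from Proposition \ref{prop:static} and Lemma \ref{lem:volume}(iii) when $G\le c_*$, and it is trivial when $G>c_*$. Hence $L$ decays at some power rate, and $2pL\le c_*$ after a time $t_1$ that does not depend on $n$, $\ell$ or $T$.

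After that time, \eqref{generic} holds with $M=\gamma+\eps$ in both cases. This gives $\kappa=(2p-d)/(2\gamma)-O(\eps)$, and so the exponent $\beta-O(\eps)$. Renaming $\eps$ completes the proof.
\end{proof}

\begin{remark}\label{rem:cos}
If $f$ is even, the results of this section also hold with all biases fixed at $\pi/2$. In this case $\hat f$, $r$ and $\phi$ are real and even, so only real even multipliers are needed and $\delta b_k=0$. One replaces $1+|x|^2$ by $|x|^2$ in $Y$, uses $\varphi=-\Delta\hat f/\hat f$ for \eqref{XY}, and omits the variable $b$ in Lemma \ref{lem:volume} and Appendix A.
\end{remark}

\section{Spectral bias analysis: sharp rates and the role of the scales}

\subsection{Lower bounds and the threshold $p=d-1$}\label{sec:scales}

The lower bounds are deterministic. They allow any of the $w_k$ and $b_k$ to be frozen, in which case $\nabla$ in \eqref{flow} refers to the remaining parameters.

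\begin{theorem}\label{thm:lower}
Assume \eqref{target}, and consider one of two cases:
\begin{itemize}
\item[(a)] any MscaleDNN \eqref{net}, with $p<d$ and $\beta_*=(2p-d)/d$;
\item[(b)] the single-scale network, with $p<d+1$ and $\beta_*=(2p-d)/(p+1)$.
\end{itemize}
Suppose that $|\theta(0)|_n\le M$ and $L(t)\le M(1+t)^{-\sigma}$ on $[0,T]$, where $0<\sigma<1$. Then, with $c=c(f,M,\sigma)$,
\[
L(t)\ge c(1+t)^{-\beta_*(1-\sigma)/(1-\beta_*)},\qquad0\le t\le T .
\]
In particular, if $\sigma>\beta_*$, then $T$ is bounded by a constant independent of the width, the window and the scales.
\end{theorem}

\begin{proof}
For $K\ge1$, let $h_K$ have Fourier transform $\zeta(\xi/K)\hat f$, with $\zeta$ as in Section 2. Put
\[
B_K=\frac1n\sum_{k:\,|\alpha_kw_k|\ge K}|c_ka_k| .
\]
By \eqref{target},
\[
\int fh_K\,dx\ge cK^{d-2p},\qquad\Big|\int\cN h_K\,dx\Big|\le CK^{-p}B_K,\qquad\|Ph_K\|_2\le CK^{d/2-p}.
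\]
Since $|\int\eta h_K\,dx|\le\|\eta\|\,\|Ph_K\|_2$, there is $c>0$ such that
\begin{equation}\label{dual}
B_K\le cK^{d-p}\quad\Longrightarrow\quad L\ge cK^{d-2p}.
\end{equation}

In case (a), $B_K\le|\theta|_n\le M+S$, and we take $K=C(1+S)^{1/(d-p)}$. In case (b), $B_K\le|\theta|_n^2/K$, and we take $K=C(1+S)^{2/(d+1-p)}$. In both cases \eqref{dual} gives
\[
L\ge c(1+S)^{-2\beta_*/(1-\beta_*)} .
\]
Finally, $S(t)-S(t/2)\le(tL(t/2))^{1/2}$. Summing over dyadic intervals gives
\begin{equation}\label{length}
S(t)\le C(1+t)^{(1-\sigma)/2},
\end{equation}
and the bound follows. If $\sigma>\beta_*$, its exponent is smaller than $\sigma$, which bounds $T$.
\end{proof}

\begin{corollary}\label{cor:sharp}
Let $d/2<p\le d-1$ and $\eps>0$. In the setting of Theorem \ref{thm:main}, with $\ell_0$ large enough and with the same probability,
\[
c\,t^{-(2p-d)/d-\eps}\le L(t)\le C\,t^{-(2p-d)/d+\eps},\qquad1\le t\le T .
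\]
Moreover, for $C\le t\le T$, at least $t^{-\eps}n$ neurons have $|w_k|\ge t^{1/d-\eps}$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} with $\eps'\ll\eps$, and then Theorem \ref{thm:lower}(a) with $\sigma=\beta_*-\eps'$. This gives the two bounds.

For the last claim, take $K=c't^{\sigma/(2p-d)}$ with $c'$ small. The conclusion of \eqref{dual} then fails, so $B_K>cK^{d-p}$. By the Cauchy--Schwarz inequality, the fraction of neurons with $|w_k|\ge K$ is at least $B_K^2/|\theta|_n^2$. By \eqref{length} and $1-\beta_*=2(d-p)/d$, this is at least $ct^{-O(\eps')}$.
\end{proof}

For example, the screened Coulomb potential in $\R^3$ is learned at the rate $t^{-1/3}$, up to $t^{\pm\eps}$. The model \eqref{diffusion} cannot do better than $(\log t)^{-1/2}$.

To complete the comparison, we show what prescribed scales achieve. This is a standard sampling argument \cite{Barron}.

\begin{proposition}\label{prop:multi}
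Assume \eqref{target}. Let $c_k=1$ and $\alpha_k=2^{j_k}$, where the $j_k\ge0$ are independent and $\mathbb P(j_k=j)$ is proportional to $(1+j)^{-2}$. Start from standard normal parameters and train only the $a_k$. Then, for $1\le t\le n/\ell^d$,
\[
\mathbb EL(t)\le Ct^{-\min\{1,(2p-d)/d\}}\log^3(2+t).
\]
\end{proposition}

\begin{proof}
The part of $f$ with frequencies at most $K$ is
\[
f_K(x)=\frac1\pi\int_{|\xi|\le K}\int_0^{2\pi}\operatorname{Re}\big(\ri\hat f(\xi)e^{-\ri b}\big)\sin(\xi\cdot x+b)\,db\,d\xi .
\]
For $0\le b\le2\pi$, the density of $(\alpha_kw_k,b_k)$ is at least $c\langle\xi\rangle^{-d}\log^{-2}(2+|\xi|)$. Dividing by this density, we find coefficients $a_k^*$, depending only on $(\alpha_kw_k,b_k)$, for which the network has mean $f_K$ and
\[
V:=\mathbb E(a_k^*)^2\le C\int_{|\xi|\le K}\langle\xi\rangle^{d-2p}\log^2(2+|\xi|)\,d\xi .
\]
Thus $\mathbb EL(a^*)\le CK^{d-2p}+C\ell^dV/n$. The loss is convex in $a$, so $L(t)\le L(a^*)+|a^*-a(0)|_n^2/(2t)$. Take $K=t^{1/d}$.
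\end{proof}

These results identify the threshold. For $d/2<p\le d-1$, the single-scale network comes arbitrarily close to the exponent $(2p-d)/d$, which no network of the form \eqref{net} can exceed. For $d-1<p<d+1$,
\[
\frac{2p-d}{p+1}<\min\Big\{1,\frac{2p-d}d\Big\},
\]
so by Theorem \ref{thm:lower}(b) the single-scale network cannot reach the exponent of Proposition \ref{prop:multi}.

\subsection{The exact rate in one dimension}

We now show that the exponent in Theorem \ref{thm:lower}(b) is attained in one dimension.

\begin{theorem}\label{thm:1d}
Let $d=1$, and let $f$ be even and satisfy \eqref{target} with $1/2<p<2$. Train $\cN=\frac1n\sum_ka_k\cos(w_kx)$ by \eqref{flow}, starting from independent standard normal values. There is $C$ such that, if $T\ge2$, $\ell\ge T^C$ and $n\ge\ell^9T^2$, then with probability at least $1-C\ell/n$,
\[
C^{-1}t^{-(2p-1)/(p+1)}\le L(t)\le Ct^{-(2p-1)/(p+1)},\qquad1\le t\le T .
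\]
\end{theorem}

We work on the event of Lemma \ref{lem:volume}, in the version of Remark \ref{rem:cos}. After a change of sign, $\hat f>0$. For a small constant $c_2$, put
\[
\bar\Gamma=\Gamma+T^{-2},\qquad\xi_0=1+2|\theta|_n,\qquad K=(c_2/\bar\Gamma)^{1/(3p)} .
\]
The next lemma says that the frequencies below $K$ have been learned. Where the error is large, small dissipation leaves room for only a few neurons. These must have large amplitudes, and they then move quickly.

\begin{lemma}\label{lem:layer}
At any time with $X\le T$, and for $\xi_0\le H\le K$, we have $|r|\le C(\bar\Gamma H^p)^{1/2}$ on $[0,H]$.
\end{lemma}

\begin{proof}
Let $R$ be the Fourier transform of $\eta/P^2$, so that $\dot a_k=-2\pi R(w_k)$. We have $\|r-R\|_2\le CX/\ell$ and $\|r'-R'\|_2\le CX$. Hence $\|r-R\|_\infty\le CT\ell^{-1/2}\le1/(2T)$, and
\begin{equation}\label{count}
\frac1n\sum_kr(w_k)^2\le\bar\Gamma .
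\end{equation}
By Chebyshev's inequality, some neuron has both $|w_k|\le\xi_0$ and $|r(w_k)|\le2\bar\Gamma^{1/2}$. Recall that $r$ is even.

Put $\mu=\min_{[0,H]}\hat f\ge cH^{-p}$ and $\lambda=M(\bar\Gamma H^p)^{1/2}$, with $M\ge2$ to be fixed. Since $\bar\Gamma\le c_2H^{-3p}$, we can choose $c_2\le1$, depending on $M$, so that $\lambda\le\mu/4$.

Suppose that $|r|>2\lambda$ somewhere in $[0,H]$. Then there is an interval $I\subset[0,H]$ on which $\lambda\le|r|\le2\lambda$, with both values taken at the endpoints. Let $\psi^*=\mu/(2(\hat f+r))$ on $I$, and extend it to an odd function vanishing outside $I\cup(-I)$. Then
\[
|\psi^*|\le1,\qquad\|(\psi^*)'\|_{L^2(I)}\le\frac{CT}\mu,\qquad\Big|\int\psi^*r'(\hat f+r)\,d\xi\Big|=\mu\lambda .
\]
Cut $\psi^*$ off within $2\tau$ of the endpoints and mollify at scale $\tau$. This gives a smooth odd $\psi$, supported in $I\cup(-I)$, with
\[
|\psi|\le1,\qquad\|\psi\|_{C^4}\le C\tau^{-4},\qquad\|\psi-\psi^*\|_2\le C(\sqrt\tau+\tau T/\mu).
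\]

Let $v$ be the direction $\delta w_k=\psi(w_k)$, $\delta a_k=0$. By \eqref{tangent}, \eqref{comm} and $\|f/P-f\|_2\le C/\ell$,
\[
\partial_vL=2\pi\int\psi^*r'(\hat f+r)\,d\xi+O\big(T\|\psi-\psi^*\|_2\big)+O\big(T\tau^{-4}/\ell\big).
\]
Here $H\le K\le T^2$ and $\lambda\ge1/T$, so $\mu\lambda\ge cT^{-5}$. Take $1/\tau$, and then $\ell$, larger than suitable powers of $T$. We obtain $|\partial_vL|\ge\mu\lambda$.

On the other hand, \eqref{count} shows that at most a fraction $\bar\Gamma/\lambda^2$ of the $w_k$ lie in $I\cup(-I)$. So $|\partial_vL|\le\bar\Gamma/\lambda$ by \eqref{basic}. Together these give $\bar\Gamma\ge\mu\lambda^2\ge cM^2\bar\Gamma$, which is false for large $M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1d}]
Put $q=(2p-1)/(3p)$, so that $q/(1-q)=\beta_*:=(2p-1)/(p+1)<1$. We claim that, for some $\omega<1$ and at all times with $X\le T$,
\begin{equation}\label{1dstatic}
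L\le(\eta,\cN)+C\bar\Gamma^q+C\bar\Gamma^{1/2}\xi_0^\omega+C(1+t)^\omega\bar\Gamma .
\end{equation}

Suppose first that $K\ge\xi_0$. Lemma \ref{lem:layer}, with $H=\max\{|\xi|,\xi_0\}$, gives
\[
\int_{|\xi|\le K}|r|\hat f\,d\xi\le C\bar\Gamma^{1/2}\big(K^{1-p/2}+\xi_0^\omega\big)
\]
for any $\omega>\max\{p/2,1-p/2\}$. Also,
\[
2\pi\int_{|\xi|>K}|r|\hat f\,d\xi\le C\|\eta\|K^{1/2-p}\le L+CK^{1-2p}.
\]
Both $\bar\Gamma^{1/2}K^{1-p/2}$ and $K^{1-2p}$ are constant multiples of $\bar\Gamma^q$. Since $2L=(\eta,\cN)-(\eta,f)$ and $(\eta,f)=2\pi\int r\hat f\,d\xi+O(1/\ell)$, with $1/\ell\le\bar\Gamma$, the claim follows in this case.

Suppose next that $K<\xi_0$, that is, $\bar\Gamma\xi_0^{3p}>c_2$. As $|(\eta,\cN)|\le\sqrt\Gamma\,\xi_0$,
\[
L+|(\eta,\cN)|\le C\bar\Gamma\big(L\xi_0^{3p}+\xi_0^{1+3p/2}\big).
\]
Theorem \ref{thm:main} and \eqref{length} give
\[
L\le C(1+t)^{-\frac{2p-1}{2p+1}+\eps},\qquad\xi_0\le C(1+t)^{\frac1{2p+1}+\eps}.
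\]
The two terms in the bracket therefore grow with exponents at most $\frac{p+1}{2p+1}+O(\eps)$ and $\frac{1+3p/2}{2p+1}+O(\eps)$. Both are below $1$ for a small fixed $\eps$. This proves \eqref{1dstatic}.

By Young's inequality, \eqref{1dstatic} implies
\begin{equation}\label{young}
L\le(\eta,\cN)+\tfrac12(1+t)\bar\Gamma+C\bar\Gamma+C(1+t)^{-\beta_*}+\frac{C\xi_0^{2\omega}}{1+t}.
\end{equation}
Since $X^2\le Y+C$, the times with $X>T$ have measure at most $C/T$ by Lemma \ref{lem:volume}(ii). At those times $L$ and $(\eta,\cN)$ are bounded, so they add only a constant to the integral of \eqref{young}.

Let $E(t)=\int_0^tL\,d\tau$. The flow equation for $a$ and integration by parts give
\[
\int_0^t(\eta,\cN)\,d\tau=\frac{|a(0)|_n^2-|a(t)|_n^2}2\le C,\qquad\int_0^t(1+\tau)\bar\Gamma\,d\tau\le E(t)+C .
\]
The second bound and the Cauchy--Schwarz inequality give $\xi_0^2\le C(1+E(t))\log(2+t)$ on $[0,t]$. Integrating \eqref{young}, we find
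\[
E\le\tfrac12E+C(1+t)^{1-\beta_*}+C(1+E)^\omega\log^2(2+t).
\]
Thus $tL(t)\le E(t)\le C(1+t)^{1-\beta_*}$, which is the upper bound. The lower bound is Theorem \ref{thm:lower}(b) with $\sigma=\beta_*$.
\end{proof}

\section{Conclusion and future work}

For targets satisfying \eqref{target} and a wide window, training the frequencies of a sine network of polynomial width replaces the logarithmic rate of the diffusion model by a power rate. When $p\le d-1$, the network generates its own scales and comes arbitrarily close to the best exponent of any normalized MscaleDNN. When $d-1<p<d+1$, moving the neurons to high frequencies costs too much, and prescribed scales gain a power of $t$.

The single-scale exponent is not determined in every case. For $d-1<p<d+1$, outside the setting of Theorem \ref{thm:1d}, we have only placed it between $(2p-d)/(2p-d+2)$ and $(2p-d)/(p+1)$. We expect the second value to be correct. Our comparison is in gradient flow time, so it ignores the largest stable step size, which may favor the MscaleDNN. Targets with spectral gaps or several singularities, domains with a sharp boundary, finite samples and deeper networks are left for future work.

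\appendix
\section{Initial decrease of the loss}

We prove Lemma \ref{lem:volume}(iii). The issue is that the decrease must not depend on $\ell$. Below, $\delta\in(0,1)$ is small and the constants $C$ do not depend on it.

Since $f\in L^1$ and $\hat f\ne0$, there are a ball $\mathcal Q$ in the $(w,b)$-space and $c_0>0$ such that $|(f,\sin(w\cdot x+b))|\ge3c_0$ on $\mathcal Q$ for all large $\ell$. Let $4c_1$ be the Gaussian measure of the concentric ball $\mathcal Q'$ of half the radius. Write $\cN_t=\cN(\cdot,\theta(t))$. Let $\mathcal E$ be the event that $|\theta(0)|_n^2\le d+3$, that $\|\cN_0\|\le\delta^3$, and that at least $3c_1n$ neurons start in $\mathcal Q'$. Its complement has probability at most $C\delta^{-6}\ell^d/n$.

Suppose that $\mathcal E$ holds and
\begin{equation}\label{stuck}
L(0)-L(1)<\delta^2 .
\end{equation}
For $t\le1$ we then have $|\theta(t)-\theta(0)|_n\le\delta$. So at least $2c_1n$ neurons lie in $\mathcal Q$, and $|\cN_t-\cN_0|\le C\delta\langle x\rangle$. Since $L(t)\le L(0)$,
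\[
\|\cN_t\|^2\le\|\cN_0\|^2+2(\cN_t-\cN_0,f)\le C_3\delta .
\]

Put $U(w)=\int\cN P^{-2}e^{-\ri w\cdot x}dx$. Let $\mathcal B$ be the set of parameters for which $\|\cN\|^2\le C_3\delta$ and at least $c_1n$ neurons in $\mathcal Q$ have $|U(w_k)|\ge2c_0$. If $\theta(t)\notin\mathcal B$, then at least $c_1n$ neurons have $|\dot a_k|\ge c_0$, and therefore
\begin{equation}\label{push}
\Gamma(t)\ge c_0^2c_1 .
\end{equation}

The set $\mathcal B$ is small. On it, $|\nabla U|\le C\ell^{1+d/2}$ and $\|U\|_2^2\le C\delta$. Cover the $w$-projection of $\mathcal Q$ by a fixed grid of at most $C\ell^{d(d+2)/2}\le n$ cubes, so fine that $U$ varies by at most $c_0$ on each. The cubes containing a point with $|U|\ge2c_0$ have total volume at most $C\delta$. There are at most $2^n$ families of cubes and $2^n$ sets of neurons. So the standard Gaussian measure of $\mathcal B$ is at most $4^n(C\delta)^{c_1n}$.

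On $\mathcal E$, for $t\le1$, we have $|\theta(t)|_n\le C$. Then \eqref{trace} and \eqref{liouville} give $J_t\ge e^{-Cn}$, and also $g_0(\theta(0))\le e^{Cn}g_0(\theta(t))$. A change of variables yields
\[
\mathbb P\big(\mathcal E,\ \theta(t)\in\mathcal B\big)\le e^{Cn}(C\delta)^{c_1n}\le e^{-n}
\]
for small $\delta$. By Fubini's theorem and Markov's inequality, outside a further event of probability $2e^{-n}$ we have $\theta(t)\notin\mathcal B$ for at least half of the times in $[0,1]$. Then \eqref{push} gives $L(0)-L(1)\ge c_0^2c_1/2$, which contradicts \eqref{stuck} for small $\delta$.

Consequently, with the stated probability,
\[
2L(1)\le(\|f\|_2+\delta^3)^2-2\delta^2\le\|f\|_2^2-\delta^2 .
\]
Since $L$ is nonincreasing, (iii) follows. \qed

\end{document}
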